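# The Optimal Order of Convergence of Distributed Second Order Methods with Compressed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Islamov, Qian and Richtárik showed that a distributed Newton method sending $O(d)$ numbers per worker and round converges quadratically if the Hessian at the optimum is known, and superlinearly if it is learned. We determine how much of this gap is unavoidable. Suppose each worker holds $m$ examples of a generalized linear model and sends $B$ real numbers per round. We allow unlimited memory, free broadcast, and all messages that are semialgebraic, or more generally o-minimal, functions of the local losses. For $d\le B\ll m\le d^2/100$, the best possible order of convergence is
$$1+(1+o(1))\,\frac Bm\,\ln\frac mB .$$
For larger $m$, the same law holds with $d^2$ in place of $m$, up to a constant factor in the second term. Quadratic convergence therefore requires a constant fraction of a Hessian in every round. The lower bound holds for almost every set of data vectors, with condition number at most two, and a classical lazy Newton method matches it. We also show that algebraic methods of polynomial size need $(1+o(1))\,m\ln\ln(1/\epsilon)/\ln(m/d)$ numbers per worker to reach accuracy $\epsilon$, however many rounds they use.

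## 1 Introduction

Distributed second order methods are usually compared by the number of reals sent per round and by their local rate of convergence. This paper finds the optimal tradeoff between the two.

### 1.1 Distributed optimization

Following Islamov et al. [2021], we let $n\ge2$ workers and a server solve
$$\min_{x\in\mathbb R^d}\Big[P(x):=\frac1n\sum_{i=1}^nf_i(x)+\frac\lambda2\|x\|^2\Big],\qquad f_i(x):=\frac1m\sum_{j=1}^m\varphi_{ij}(a_{ij}^\top x).\tag{1}$$
The vectors $a_{ij}$ lie in the unit ball and are known to everybody. The losses $\varphi_i=(\varphi_{i1},\dots,\varphi_{im})$ are known only to worker $i$. The local Hessian is determined by the $m$ coefficients $h_{ij}(x):=\varphi_{ij}''(a_{ij}^\top x)$. We write $x^*$ for the minimizer and start from $x^0=0$.

**Definition 1.1.** The class $\mathcal P(t)$ consists of the problems (1) in which $\lambda=1$, each $\varphi_{ij}''$ is $1$-Lipschitz with values in $[0,1]$, and $\|x^*\|\le t$.

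For a budget of $B\ge1$ numbers per worker and round, put
$$D:=\min\Big\{m,\Big\lfloor \frac{d^2}{100}\Big\rfloor\Big\},\quad \bar D:=\min\Big\{m,\frac{d(d+1)}2\Big\},\quad \tau:=\frac{D}{\max\{B,d\}},\quad\bar\tau:=\frac{\bar D}{\max\{B,d\}}.$$
A local Hessian can be sent with $\bar D$ numbers. We have $\bar D=O(D)$ for $d\ge10$, and $D=\bar D=m$ if $m\le d^2/100$.

### 1.2 The price of not knowing the Hessian

Newton's method converges quadratically with $B=d+\bar D$. The NEWTON-STAR method of Islamov et al. does so with $B=d$, but it must be given $\nabla^2P(x^*)$. Their NEWTON-LEARN method estimates this matrix from compressed messages. Its guarantee is weaker: the ratio of consecutive errors decays geometrically.

*Can an implementable method match NEWTON-STAR? If not, what is the best order of convergence for a given $B$?*

### 1.3 Nonlinear messages to the rescue?

Oracle lower bounds do not answer these questions, because a worker knows its whole function. It can solve local problems exactly, invert local Hessians, and decide what to send after seeing the results. With one worker, $d$ numbers suffice to send $x^*$ itself. Any obstruction must come from the interaction between workers.

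Some restriction on messages is necessary, since one real number can encode many. Continuity is not enough: $\lceil\log_2m\rceil+1$ adaptive continuous measurements determine a vector of $\mathbb R^m$ to any prescribed accuracy [Krieg et al., 2024]. Such encodings oscillate more and more as the accuracy improves. We exclude them by requiring messages to be *tame* (Section 2.1).

### 1.4 Contributions summary

- **The optimal order.** We determine the best order of convergence of tame methods. The leading constant is sharp when $m\le d^2/100$ (Theorem 3.1).
- **No quadratic rate with short messages.** If $B\ge d$ and $D>23B$, no tame method converges quadratically (Corollary 3.2). The extra knowledge used by NEWTON-STAR cannot be removed.
- **Total communication.** From a fixed starting distance, we determine how many reals an algebraic method of polynomial size needs to reach accuracy $\epsilon$ (Theorem 4.1).
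- **Unrestricted servers.** For deterministic methods, only the workers need to be tame (Theorem 4.2).

**Table 1.** Local guarantees. The last two rows assume $d\le B\ll m\le d^2/100$.

| Method | Numbers per round | Needs $\nabla^2P(x^*)$? | Guarantee |
|---|---|---|---|
| Newton | $d+\bar D$ | no | order $2$ |
| NEWTON-STAR | $d$ | yes | order $2$ |
| NEWTON-LEARN, FedNL | $O(d)$ | no | superlinear |
| C2EDEN | $2d$ | no | order $(1+d)^{1/(2d)}$ |
| LAZY-NEWTON (Section 2.3) | $B$ | no | order $1+(1-o(1))\frac Bm\ln\frac mB$ |
| **Every tame method (this work)** | $B$ | no | order **at most** $1+(1+o(1))\frac Bm\ln\frac mB$ |

### 1.5 Related work

Hessian learning was extended to general objectives in FedNL [Safaryan et al., 2022], and combined with a global $O(k^{-2})$ rate by Bergou et al. [2026]. Reusing a Hessian for many steps goes back to Shamanskii [1967]; see also Brent [1973] and Doikov et al. [2023]. C2EDEN [Liu et al., 2023] spreads the transmission of such a Hessian over many rounds. Our matching method is a tuned version of these schemes, and we claim no novelty for it. The new results are the lower bounds.

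Maximal orders of convergence are classical in oracle models [Brent et al., 1973], and Colbrook [2026] recently proved the Kung–Traub conjecture. These results concern evaluations of a function and its derivatives. For distributed methods, Arjevani and Shamir [2015] bound the number of rounds under a structural assumption on the iterates. Tsitsiklis and Luo [1987], Alistarh and Korhonen [2020] and Ghadiri et al. [2024] count bits, which does not limit the order attainable with real messages. Real messages were studied by Abelson [1980], Luo and Tsitsiklis [1993] and Blanc et al. [2026] for the exact computation of functions. We know of no earlier bound on the order of convergence that allows general nonlinear messages.

Our proof borrows three ideas. Differentiating one party's information with respect to the other's input is due to Abelson. Adversaries built by interpolation appear in Brent et al. [1973]. The volume estimate in Lemma A.3 is of a type standard in tame geometry [Yomdin and Comte, 2004].

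## 2 Three Steps Towards the Optimal Order

### 2.1 Methods with tame messages

In round $s$, worker $i$ sends a vector
$$M_i^s(\varphi_i,T^{s-1},\omega)\in\mathbb R^B.$$
The transcript $T^{s-1}$ contains all earlier messages of all workers, so broadcast is free. After $k$ rounds the server outputs $x^k=x^k(T^k,\omega)$. The finite-dimensional vector $\omega$ contains the tuning parameters and random numbers used so far. Its law may depend on $t$, but not on the losses. All these maps may depend arbitrarily on the vectors $a_{ij}$.

Let $\Phi_N$ be the set of $C^2$ losses that are polynomials of degree at most $N+1$ on $[-1,1]$ and have constant second derivative on each remaining half-line. We identify such a loss with its coefficients.

**Definition 2.1.** A method is *tame* if, for all $k$ and $N$, its maps for the first $k$ rounds, restricted to losses in $\Phi_N$, are definable in one o-minimal expansion of the real field.

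It has *polynomial size* if these maps are semialgebraic and, for each fixed $\omega$, their graphs are Boolean combinations of $2^{\mathrm{poly}(k,N)}$ polynomial inequalities of degree $2^{\mathrm{poly}(k,N)}$. The polynomial bound may depend on the method, but not on $\omega$.

Little is lost by reading "definable" as "semialgebraic". O-minimality also admits $\exp$ and $\log$. We use the following facts.

- **(F1)** Definable sets are closed under first order constructions. The members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components. A definable function on an open set is $C^2$ outside a closed null set. Definable families of nonempty sets have definable selections [van den Dries, 1998].
- **(F2)** Consider a first order formula over the reals with a bounded number of quantifier blocks, $v$ variables, and at most $\Delta\ge2$ polynomials of degree at most $\Delta$. It is equivalent to a quantifier-free formula with $\Delta^{\mathrm{poly}(v)}$ polynomials of degree $\Delta^{\mathrm{poly}(v)}$ [Renegar, 1992].

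By (F2), a method has polynomial size if it performs $\mathrm{poly}(k,N)$ arithmetic operations, comparisons, eigendecompositions and exact minimizations of regularized local objectives. This covers local solvers, Newton and quasi-Newton steps, random and Top-$K$ sparsification, low-rank compression, and dithering with a fixed number of levels.

### 2.2 The order of convergence

Let $e_k(t):=\sup_{\mathcal P(t)}\mathbb E\|x^k-x^*\|$.

**Definition 2.2.** A method *attains order* $\rho$ if there is $c>0$ such that, for every large $k$,
$$e_k(t)=O(t^{c\rho^k})\quad\text{as }t\to0.$$
We let $\rho^*(B)$ be the supremum of the orders attained by tame methods.

A uniform local bound $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^2$ gives order $2$. Adding a fixed number of initialization rounds does not change the order.

### 2.3 LAZY-NEWTON: one Hessian per epoch

**Algorithm 1 (LAZY-NEWTON).** Fix an integer $L\ge1$ and set $y^0=x^0$. For $l=0,1,\dots$:

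1. In $\lceil\bar D/B\rceil$ rounds, each worker sends its Hessian at $y^l$, either as the coefficients $h_{ij}(y^l)$ or as an upper triangle.
2. Set $x=y^l$ and repeat $L$ times: collect the gradients at $x$ in $\lceil d/B\rceil$ rounds, and set $x\leftarrow x-\nabla^2P(y^l)^{-1}\nabla P(x)$.
3. Set $y^{l+1}=x$.

The output at any time is the latest $y^l$. This method has polynomial size.

**Theorem 2.3 (Order of LAZY-NEWTON).** Let $P$ be $\lambda$-strongly convex with $M$-Lipschitz Hessian, and put $\varepsilon_l:=\frac{3M}{2\lambda}\|y^l-x^*\|$. If $\varepsilon_0\le1$, then $\varepsilon_{l+1}\le\varepsilon_l^{L+1}$. For large $\bar\tau$ and $L=\lceil\bar\tau/\ln\bar\tau\rceil$, the method attains an order $\rho$ with
$$\ln\rho\ge\frac B{\bar D}\big(\ln\bar\tau-\ln\ln\bar\tau-O(1)\big).$$

*Proof.* Write $\nabla P(x)=\int_0^1\nabla^2P(x^*+s(x-x^*))(x-x^*)\,ds$. One inner step then gives
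$$\|x^+-x^*\|\le\frac M\lambda\Big(\|y^l-x^*\|+\frac12\|x-x^*\|\Big)\|x-x^*\|.$$
By induction, each inner step multiplies the error by at most $\varepsilon_l$. An epoch takes at most
$$\frac{\bar D}B\Big(1+\frac{1+2L}{\bar\tau}\Big)=\frac{\bar D}B\big(1+O(1/\ln\bar\tau)\big)$$
rounds, and $\ln(L+1)\ge\ln\bar\tau-\ln\ln\bar\tau$. ∎

## 3 LAZY-NEWTON Is Optimal: Lower Bound Theory

### 3.1 The main result

**Theorem 3.1 (Optimal order).** There is an absolute constant $C$ such that, if $n\ge2$ and $\tau\ge C$, then for Lebesgue almost every choice of the vectors $a_{ij}$,
$$\boxed{\ \frac B{\bar D}\big(\ln\bar\tau-\ln\ln\bar\tau-C\big)\le\ln\rho^*(B)\le\frac BD\big(\ln\tau+\ln\ln\tau+C\big).\ }$$

For $m\le d^2/100$, this gives $\rho^*(B)=1+(1+o(1))\frac Bm\ln\tau$ as $\tau\to\infty$. For $m\ge d^2/100$ and $B=\Theta(d)$, it gives $\rho^*(B)=1+\Theta(\ln d/d)$.

**Corollary 3.2 (No quadratic rate).** If $B\ge d$ and $D>23B$, then $\rho^*(B)<1.9$ for almost every choice of the vectors $a_{ij}$.

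### 3.2 The lower bound: the idea

Call a perturbation of a worker's losses *hidden* if it leaves the transcript unchanged. We track how far hidden perturbations can move that worker's gradient and Hessian at $x^*$.

First, a worker does not know $x^*$, because the other worker's hidden perturbations move it. Its next message therefore cannot fix its gradient at $x^*$ more accurately than the product of the uncertainties in $x^*$ and in its Hessian. This is the error recursion of an inexact Newton step, obtained here as a lower bound for all methods (Lemma A.4).

Second, messages sent in the last $(1-o(1))D/B$ rounds are too few to determine the Hessian. Older messages are numerous enough, but they were sent when $x^*$ was known less accurately. To use this, we rewind the method and vary the other worker's losses. This produces a tree of instances with different minimizers. Each old message is shared by many leaves, and interpolation shows that it cannot be useful at all of them (Lemma A.5).

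Together these give, roughly, the recursion $A_k\le A_{k-1}+O(\ln\tau)\,A_{k-(1-o(1))\tau}$ for the number of correct digits when $B\ge d$. Its growth rate is $1+(1+o(1))\ln\tau/\tau$.

### 3.3 Theory

Let $\mathcal Q$ be the space of $D$-tuples of univariate polynomials of degree at most $N$. We identify it with Euclidean $\mathbb R^p$, $p=D(N+1)$, through the coefficients. For $\theta=(\theta_1,\theta_2)\in\Theta:=(0,1)^{2p}$, define losses in $\Phi_N$ by
$$\varphi_{ij}(0)=0,\qquad\varphi_{ij}'(z)=\frac z2+t\,\theta_{ij}(z)\quad(|z|\le1,\ i\le2,\ j\le D).\tag{2}$$
All other losses are zero, and $\lambda=1$. For $t\le1/(2N^3)$ these problems belong to $\mathcal P(t)$. Indeed, $|\theta_{ij}'|\le N^2$ and $|\theta_{ij}''|\le N^3$ on $[-1,1]$, and $\|x^*\|\le\|\nabla P(0)\|\le t$.

We group the rounds into *stages* of $\ell:=\lceil d/(3B)\rceil$ rounds. If $B\ge d/3$, a stage is one round. We call the data *generic* if the first $D$ vectors of each of workers 1 and 2 satisfy the conclusion of Lemma A.1. Almost all data are generic.

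**Theorem 3.3 (Error after $k$ rounds).** Let the integers $\alpha\ge1$ and $\beta\ge2$ satisfy
$$\ell B\alpha\,(1+2/\beta)<D-5d,\tag{3}$$
and let the data be generic. For $k\ge1$, put
$$K:=\lceil k/\ell\rceil,\qquad N:=2\beta K^2,\qquad\chi:=(16\alpha\beta)^{1/\alpha}.$$
For every tame method there is $t_k>0$ with the following property. For all $t\le t_k$ and all $\omega$, the inequality
$$\|x^k-x^*\|>t^{\,140\alpha\beta K^2\chi^K}\tag{4}$$
holds for a set of $\theta\in\Theta$ of measure at least $1/2$. For a method of polynomial size, one can take $\ln(1/t_k)\le\mathrm{poly}(k)$.

## 4 Total Communication and Unrestricted Servers

### 4.1 A fixed starting distance

Definition 2.2 lets $t$ tend to zero before $k$ grows. For methods of polynomial size, the same law holds when $t$ is fixed.

**Theorem 4.1 (Communication complexity).** Assume the hypotheses of Theorem 3.1 and fix $t_0\in(0,1/3]$. Let $k(\epsilon)$ be the least $k$ with $e_k(t_0)\le\epsilon$. Every method of polynomial size satisfies
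$$\liminf_{\epsilon\to0}\frac{B\,k(\epsilon)}{\ln\ln(1/\epsilon)}\ge\frac D{\ln\tau+\ln\ln\tau+C}.$$
For LAZY-NEWTON, the upper limit is at most $\bar D/(\ln\bar\tau-\ln\ln\bar\tau-C)$.

Any prescribed schedule of message lengths can be simulated with $B=1$. Thus, for $d\ll m\le d^2/100$, the optimal total cost per worker is
$$(1+o(1))\,\frac{m\,\ln\ln(1/\epsilon)}{\ln(m/d)}.$$
Here $\epsilon\to0$ first, and then $m/d\to\infty$.

### 4.2 Only the workers need to be tame

Suppose that before round $s$ the server broadcasts a vector $w^s$, of prescribed dimension, which is an *arbitrary* function of $(T^{s-1},t)$. Worker $i$ replies with $M_i^s(\varphi_i,T^{s-1},w^s)$, where the maps $M_i^s$ are tame. The output is also an arbitrary function of $(T^k,t)$.

**Theorem 4.2 (Unrestricted server).** Every order attained by such a deterministic method obeys the upper bound in Theorem 3.1.

### 4.3 Scope

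The losses must range over an infinite-dimensional class. If they belong to a known finite-dimensional family, the workers can send all their parameters in finitely many rounds. We have not optimized constants, and (3) requires $d>500$. The leading constant for $m>d^2/100$ remains open.

# Appendix

## A Proof of Theorem 3.3

Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\Pi_W$ is the orthogonal projector onto a subspace $W$. Put $d_0:=\lceil d/3\rceil$. For $i\in\{1,2\}$, let $i':=3-i$.

### A.1 Generic data

Given $a_1,\dots,a_D\in\mathbb R^d$, subspaces $W,Y$ of dimension $d_0$, and a unit vector $w$, define
$$\Lambda_{W,Y}(\zeta):=\sum_j\zeta_j\,\Pi_Wa_ja_j^\top\Pi_Y,\qquad\Lambda_{w,Y}(\zeta):=\sum_j\zeta_j(w^\top a_j)\,\Pi_Ya_ja_j^\top\Pi_Y.$$
These are linear maps from $\mathbb R^D$ to matrices with the Frobenius norm.

**Lemma A.1.** Let $5d<D\le d^2/100$. For almost all $(a_1,\dots,a_D)$, any $d$ of the vectors are linearly independent, and there is $\eta>0$ such that, for all $W,Y,w$,
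$$\sigma_{D-3d}(\Lambda_{W,Y})\ge\eta,\qquad\sigma_{D-4d}(\Lambda_{w,Y})\ge\eta.$$

*Proof.* The first property clearly holds almost everywhere.

Fix $W,Y$ and a linear space $\mathcal S$ of matrices with $\dim\mathcal S\le D$. We claim that the algebraic set
$$Z:=\{a:\Pi_Waa^\top\Pi_Y\in\mathcal S\}$$
has dimension at most $5d/6$. Otherwise, $Z$ contains a smooth manifold of codimension less than $d/6$. Let $\bar a$ be a point of it, with tangent space $\mathcal T$.

The linear forms in $W$ that vanish at $\bar a$ restrict to a space of forms on $\mathcal T$ of dimension greater than $d/6-1$. The same holds for $Y$. In coordinates on $\mathcal T$, choose for each space a basis with distinct leading variables. Among products of a member of the first basis and a member of the second, each leading monomial occurs at most twice. The products therefore span a space of dimension greater than $(d/6-1)^2/2\ge d^2/100$.

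These products are the second order Taylor terms at $\bar a$ of functions $a\mapsto u^\top aa^\top y$ on the manifold, with $u\in W$ and $y\in Y$. Such functions on $Z$ thus span a space of dimension greater than $D$. But each of them is a linear functional of $\Pi_Waa^\top\Pi_Y\in\mathcal S$. This contradiction proves the claim.

Now suppose $\operatorname{rank}\Lambda_{W,Y}<D-3d$. Then some $3d+1$ of the matrices $\Pi_Wa_ja_j^\top\Pi_Y$ lie in the span of the others. The pairs $(W,Y)$ form a set of dimension $2d_0(d-d_0)\le d^2/2$. By the claim, the semialgebraic set of all such tuples $(W,Y,a_1,\dots,a_D)$ has dimension at most
$$\frac{d^2}2+(D-3d-1)d+(3d+1)\frac{5d}6=Dd-\frac d6.$$
Its projection to the data is null. So, for almost all data, $\operatorname{rank}\Lambda_{W,Y}\ge D-3d$ for all $W,Y$.

At most $d-1$ of the numbers $w^\top a_j$ vanish. Taking $W=Y$ therefore gives $\operatorname{rank}\Lambda_{w,Y}\ge D-4d$. Compactness provides $\eta$. ∎

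From now on $t\le cN^{-3}$, where $c>0$ is small enough in terms of $n,m,d$ and the data. Every later appeal to "small $t$" follows from this bound. By appending empty rounds, we may assume $k=\ell K$.

### A.2 Hidden perturbations

Fix $t$ and $\omega$. Then $T^s$, $x^k$, $x^*$ and $z_{ij}:=a_{ij}^\top x^*$ are definable functions of $\theta$. For $q\in\mathcal Q$, define
$$G_i(\theta)q:=\sum_{j\le D}q_j(z_{ij})\,a_{ij}\in\mathbb R^d,\qquad J_i(\theta)q:=\big(q_j'(z_{ij}),\,q_j''(z_{ij})\big)_{j\le D}\in\mathbb R^{2D}.$$
Differentiating $\nabla P(x^*)=0$ gives
$$\partial_{\theta_i}x^*=-\frac t{nm}\nabla^2P(x^*)^{-1}G_i,\qquad \mathbf I\preceq\nabla^2P(x^*)\preceq2\mathbf I.\tag{5}$$

The *hidden perturbations* after round $s$ form the space
$$V_i^s(\theta):=\ker\partial_{\theta_i}T^s(\theta),\qquad V_i^0:=\mathcal Q.$$
Let $\Pi_i^s$ be its projector. We set derivatives to zero where they do not exist. For small $t$, (5) implies, for every $l\le d$,
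$$\sigma_l\big((\partial_{\theta_i}x^*)\Pi_i^s\big)\ge t^2\,\sigma_l(G_i\Pi_i^s).\tag{6}$$

For $b\in\{1,d_0\}$, let $Q_{i,b}^s$ be the lexicographically first minimizer of $\|QG_i\Pi_i^s\|_F$ among orthogonal projectors $Q$ of rank $b$. It projects onto the last $b$ left singular vectors in some singular value decomposition. Hence
$$R_{i,b}^s:=Q_{i,b}^sG_i\Pi_i^s\quad\text{satisfies}\quad\|R_{i,b}^s\|=\sigma_{d-b+1}(G_i\Pi_i^s).\tag{7}$$

Call $\theta$ *regular* if $T^k$ and all the maps $\Pi_i^s$ and $Q_{i,b}^s$ are $C^2$ near $\theta$. By (F1), regular points form an open definable set of full measure.

**Lemma A.2.** Let $\theta$ and $\tilde\theta$ be regular, and let $1\le s\le k$.

1. $V_i^s(\theta)$ is a subspace of $V_i^{s-1}(\theta)$ of codimension at most $B$.
2. If $\theta_i=\tilde\theta_i$ and $T^{s-1}(\theta)=T^{s-1}(\tilde\theta)$, then $V_i^s(\theta)=V_i^s(\tilde\theta)$.

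*Proof.* Let $F^s$ be the set of inputs $\xi$ of worker $i$ that, together with $\theta_{i'}$, produce $T^s(\theta)$. Induction on the rounds gives
$$F^s=\big\{\xi:\ M_i^l(\xi,T^{l-1}(\theta),\omega)=M_i^l(\theta_i,T^{l-1}(\theta),\omega)\text{ for all }l\le s\big\}.$$
So $F^s$ depends only on $\theta_i$ and $T^{s-1}(\theta)$.

Since $\Pi_i^s$ is continuous near $\theta$, the rank of $\partial_{\theta_i}T^s$ is locally constant. By the constant rank theorem, $V_i^s(\theta)$ is the tangent space of $F^s$ at $\theta_i$. This proves part 2.

On $F^{s-1}$, the other workers' messages in round $s$ are constant. Only the $B$ numbers sent by worker $i$ can therefore cut down $V_i^{s-1}$. This proves part 1. ∎

Given $i$ and $s\ge1$, let $X_\mu$, $\mu=1,\dots,p$, be differentiation along the vector field that fixes $\theta_i$ and moves $\theta_{i'}$ with velocity equal to column $\mu$ of $\Pi_{i'}^{s-1}$. Its speed is at most $1$, and its flow preserves $T^{s-1}$. By Lemma A.2,
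$$X_\mu\Pi_i^s=0\quad\text{at all regular points.}\tag{8}$$

### A.3 Stable balls

Let $\mathcal F$ consist of the following functions, for all admissible indices:

- the singular values of $G_i\Pi_i^s$ and $J_i\Pi_i^s$;
- the entries of $X_\mu R_{i,b}^s$ and $X_\nu X_\mu R_{i,b}^s$;
- the error $\|x^k-x^*\|$.

We set them to zero at irregular points. Note that $|\mathcal F|\le\mathrm{poly}(k)$. Put $E:=\lfloor140\alpha\beta K^2\chi^K\rfloor$.

A closed ball $\mathcal B\subset\Theta$ of radius $t$ is *stable* if all its points are regular, and each of the sets
$$\{\psi>t^e\},\quad\{\psi<-t^e\}\qquad(\psi\in\mathcal F,\ e=0,1,\dots,E)\tag{9}$$
either contains $\mathcal B$ or is disjoint from it.

**Lemma A.3.** There is $t_k>0$ such that, for all $t\le t_k$ and all $\omega$, the centers of stable balls have measure at least $1/2$. For a method of polynomial size, one can take $\ln(1/t_k)\le\mathrm{poly}(k)$.

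*Proof.* Let $S_0$ be one of the sets (9), the set of regular points, or the complement in $\Theta$ of one of these. For $\mu=1,\dots,2p$, obtain $S_\mu$ by thickening $S_{\mu-1}$ by $[-t,t]$ in coordinate $\mu$ and intersecting with $\Theta$.

These sets are definable jointly in $(t,\omega)$. By (F1), each meets every axis-parallel line in at most $C_k$ intervals, with $C_k$ independent of $t$ and $\omega$. By Fubini's theorem, each thickening adds volume at most $2tC_k$. Hence $\operatorname{vol}(S_{2p}\setminus S_0)\le4ptC_k$.

If a ball of radius $t$ in $\Theta$ meets $S_0$ and its center is outside $S_0$, then its center lies in $S_{2p}\setminus S_0$. Centers of balls that leave $\Theta$ have measure at most $4pt$, and irregular centers have measure zero. So the centers of unstable balls have measure $O(p\,|\mathcal F|\,E\,C_k\,t)$. This proves the first statement.

For a method of polynomial size, the graph of $T^k$ is the conjunction of the graphs of the messages. The graph of $x^*$ is given by polynomial equations and $\|x^*\|\le1$. Each $S_\mu$ is obtained from these graphs and that of the output by a bounded number of nested operations: derivatives, kernel projectors, minimization, singular values, regularity conditions and projection. Each operation uses a bounded number of quantifier blocks and $\mathrm{poly}(k)$ variables. Applying (F2) on a line gives $C_k\le2^{\mathrm{poly}(k)}$. Finally, $\ln E=O(k)$. ∎

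Fix a stable ball $\mathcal B$ with center $\theta^\circ$. It remains to prove (4) at $\theta^\circ$.

We record one consequence of stability. If $\psi$ is $C^1$ near $\mathcal B$, $X_\mu\psi\in\mathcal F$, and $e\in[2,E]$ is an integer, then
$$|\psi|\le t^e\text{ on }\mathcal B\quad\Longrightarrow\quad|X_\mu\psi|\le t^{e-2}\text{ on }\mathcal B.\tag{10}$$
Otherwise, $X_\mu\psi$ would have constant sign and modulus above $t^{e-2}$ throughout $\mathcal B$. Following the flow from $\theta^\circ$ for time $t$ would then change $\psi$ by more than $t^{e-1}>2t^e$.

### A.4 Progress in one round

**Lemma A.4.** Let $1\le s\le k$, and let $A,\Gamma\ge0$ be integers with $2A+\Gamma+9\le E$. Suppose that, on $\mathcal B$,
$$\sigma_{d_0}(G_{i'}\Pi_{i'}^{s-1})>t^A,\qquad\sigma_{D+5d+1}(J_i\Pi_i^s)>t^\Gamma.$$
Then, on $\mathcal B$,
$$\sigma_{d-d_0+1}(G_i\Pi_i^s)>t^{A+\Gamma+5},\qquad\sigma_d(G_i\Pi_i^s)>t^{2A+\Gamma+9}.$$

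*Proof.* All subspaces below are taken at $\theta^\circ$. By (6), there is a subspace $Y\subset\mathbb R^d$ of dimension $d_0$ such that every unit $y\in Y$ can be written as
$$y=(\partial_{\theta_{i'}}x^*)\xi,\qquad\xi\in V_{i'}^{s-1},\quad\|\xi\|\le t^{-A-2}.$$
Put $X_\xi:=\sum_\mu\xi_\mu X_\mu$, so that $X_\xi x^*=y$ at $\theta^\circ$.

There is also a subspace $U\subset V_i^s$ of dimension $D+5d+1$ on which $\|J_iq\|\ge t^\Gamma\|q\|$. Write $J_i(\theta^\circ)q=(\zeta',\zeta'')$, separating the first and second derivatives.

*First bound.* Suppose it fails at one point of $\mathcal B$, and hence at all points. Put $R=R_{i,d_0}^s$. By (7) and (10), the entries of $X_\mu R$ have modulus at most $t^{A+\Gamma+3}$. For unit $q$ and $\xi$ as above, it follows that
$$\|(X_\xi R)q\|\le p\sqrt d\;t^{\Gamma+1}.\tag{11}$$

Let $W$ be the range of $Q_{i,d_0}^s(\theta^\circ)$. Choose a unit $q\in U$ such that $G_i(\theta^\circ)q=0$, $\zeta''=0$, and $\zeta'$ lies in the span of the top $D-3d$ right singular vectors of $\Lambda_{W,Y}$. This is possible because we impose only $D+4d$ linear conditions. Then $\|\Lambda_{W,Y}(\zeta')\|_F\ge\eta t^\Gamma$.

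Differentiate $R=Q_{i,d_0}^sG_i\Pi_i^s$ at $\theta^\circ$ and apply the result to $q$. The derivative of the last factor vanishes by (8). The derivative of the first contributes nothing, since $G_iq=0$. Thus
$$(X_\xi R)q=\Pi_W\sum_j\zeta_j'\,a_{ij}a_{ij}^\top y=\Lambda_{W,Y}(\zeta')\,y.$$
For some unit $y\in Y$, this has norm at least $\eta t^\Gamma/\sqrt d$. For small $t$, this contradicts (11).

*Second bound.* Suppose it fails, and put $R=R_{i,1}^s$. By (7) and two applications of (10), the entries of $X_\nu X_\mu R$ have modulus at most $t^{2A+\Gamma+5}$. If $\xi,\tilde\xi$ correspond to unit vectors $y,\tilde y\in Y$, then for unit $q$,
$$\|(X_{\tilde\xi}X_\xi R)q\|\le p^{3/2}\sqrt d\;t^{\Gamma+1}.\tag{12}$$

Write $Q_{i,1}^s(\theta^\circ)=ww^\top$. Choose a unit $q\in U$ such that $G_i(\theta^\circ)q=0$, $\zeta'=0$, and $\zeta''$ lies in the span of the top $D-4d$ right singular vectors of $\Lambda_{w,Y}$. These are $D+5d$ linear conditions.

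The function $\theta\mapsto G_i(\theta)q$ now vanishes at $\theta^\circ$ together with its first derivatives. Using (8), we obtain at $\theta^\circ$
$$(X_{\tilde\xi}X_\xi R)q=w\sum_j\zeta_j''(w^\top a_{ij})(a_{ij}^\top y)(a_{ij}^\top\tilde y)=\big(y^\top\Lambda_{w,Y}(\zeta'')\,\tilde y\big)\,w.$$
For suitable $y,\tilde y$, this has norm at least $\eta t^\Gamma/\sqrt d$. For small $t$, this contradicts (12). ∎

### A.5 Old messages do not determine the Hessian

Fix a stage $g\in\{1,\dots,K\}$. Let $I$ be the number of integers $u\ge1$ with $\alpha2^{u-1}\le g$. For $1\le u\le I$, put
$$g_u:=g-\alpha2^{u-1},\qquad r_u:=\beta4^{u-1}.$$
Let $r:=r_I$, or $r:=1$ if $I=0$. Then $r\le\beta K^2=N/2$.

**Lemma A.5.** Let $E_1\ge\dots\ge E_I\ge0$ be integers such that $\sigma_d(G_{i'}\Pi_{i'}^{\ell g_u})>t^{E_u}$ on $\mathcal B$ for every $u\le I$. Put
$$S:=\sum_{u=1}^Ir_u(E_u+5+I-u),\qquad\Gamma:=3S+r+1.$$
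If $\Gamma\le E$, then $\sigma_{D+5d+1}(J_i\Pi_i^{\ell g})>t^\Gamma$ on $\mathcal B$.

*Proof.* **Step 1: a tree of instances.** Fix a unit vector $y$, depending only on the data, that is orthogonal to none of $a_{i1},\dots,a_{iD}$. A *move of type $u$* fixes $\theta_i$ and follows the differential equation
$$\dot\theta_{i'}=\big((\partial_{\theta_{i'}}x^*)\,\Pi_{i'}^{\ell g_u}\big)^\dagger y,$$
where $\dagger$ denotes the pseudoinverse. By (6), the matrix has full row rank on $\mathcal B$, so the vector field is $C^2$ there and has speed at most $t^{-E_u-2}$. The move preserves $T^{\ell g_u}$ and shifts $x^*$ with velocity exactly $y$.

Put $b_1:=\beta$ and $b_u:=4$ for $u\ge2$, so that $r_u=b_1\cdots b_u$. Put $\delta_u:=t^{E_u+4+I-u}$, so that $\delta_u\le t\delta_{u+1}$.

A *leaf* is a tuple $v=(v_1,\dots,v_I)$ of integers with $0\le v_u<b_u$. There are $r$ leaves. Obtain $\theta^v$ from $\theta^\circ$ by making moves of types $I,I-1,\dots,1$, in this order, where the move of type $u$ lasts for time $v_u\delta_u$. The path has length at most $(\beta+4I)t^2<t$, so it stays in $\mathcal B$. Moreover,
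$$x^*(\theta^v)=x^*(\theta^\circ)+\sum_uv_u\delta_u\,y.$$

**Step 2: counting constraints.** Leaves with the same $(v_{u+1},\dots,v_I)$ have the same $\theta_i$ and the same $T^{\ell g_u}$. By Lemma A.2, they have the same space $V_i^{\ell g_u}$. There are $r/r_u$ such classes.

Set $g_{I+1}:=0$. For each class, at most $\ell B\alpha2^{u-1}$ linear conditions cut $V_i^{\ell g_u}$ out of $V_i^{\ell g_{u+1}}$. For each leaf, at most $\ell B\alpha$ further conditions cut $V_i^{\ell g}$ out of $V_i^{\ell g_1}$. Therefore $V:=\bigcap_vV_i^{\ell g}(\theta^v)$ satisfies
$$\operatorname{codim}V\le\ell B\alpha\Big(r+\sum_{u=1}^I\frac r{r_u}2^{u-1}\Big)\le r\,\ell B\alpha\Big(1+\frac2\beta\Big)<r(D-5d),\tag{13}$$
where the last step is (3).

**Step 3: interpolation.** Fix $j\le D$ and write $z^v:=z_{ij}(\theta^v)$. If $u$ is the largest index at which $v$ and $\tilde v$ differ, then for small $t$,
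$$1\ge|z^v-z^{\tilde v}|\ge|a_{ij}^\top y|\,\delta_u/2\ge t\delta_u.$$
Given $v$ and $u$, there are fewer than $r_u$ such leaves $\tilde v$. Hence $\prod_{\tilde v\ne v}|z^v-z^{\tilde v}|\ge t^S$, and each factor is also at least $t^S$.

Define
$$\pi_v(z):=\prod_{\tilde v\ne v}\Big(\frac{z-z^{\tilde v}}{z^v-z^{\tilde v}}\Big)^2.$$
Its coefficients have $\ell_1$ norm at most $4^{r-1}t^{-2S}$, and $|\pi_v'(z^v)|\le2rt^{-S}$. So the Hermite basis polynomials
$$\pi_v(z)\big(1-\pi_v'(z^v)(z-z^v)\big)\qquad\text{and}\qquad\pi_v(z)(z-z^v)$$
have coefficient $\ell_1$ norm at most $2r4^rt^{-3S}$.

Use them to prescribe $q_j'$ and $q_j''$ at all nodes, and integrate with $q_j(0)=0$. The resulting degree is at most $2r\le N$, and integration does not increase the norm. Doing this for every $j$ gives a linear map $w=(w^v)_v\mapsto q$ from $(\mathbb R^{2D})^r$ to $\mathcal Q$ with
$$J_i(\theta^v)q=w^v\ \text{ for all }v,\qquad\|q\|\le2r4^r\sqrt{2Dr}\;t^{-3S}\|w\|.\tag{14}$$

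**Step 4: contradiction.** If the conclusion fails somewhere on $\mathcal B$, then by stability it fails at every $\theta^v$. Let $W^v\subset\mathbb R^{2D}$ be the span of the last $D-5d$ left singular vectors of $J_i\Pi_i^{\ell g}$ at $\theta^v$. For $w^v\in W^v$ and $q\in V$,
$$|\langle w^v,J_i(\theta^v)q\rangle|\le t^\Gamma\|w^v\|\,\|q\|.$$
The space $\bigoplus_vW^v$ has dimension $r(D-5d)$. By (13), it contains a unit vector $w$ whose interpolant $q$ lies in $V$. By (14),
$$1=\sum_v\langle w^v,J_i(\theta^v)q\rangle\le t^\Gamma\sqrt r\,\|q\|\le2\sqrt{2D}\,r^2\,(4t)^r\,t.$$
This is false for small $t$. ∎

### A.6 The recursion

Set $A_0:=1$. For $g\ge1$, with $I$, $g_u$ and $r$ defined for stage $g$ as above, set
$$\Gamma_g:=3\sum_{u=1}^Ir_u\big(2A_{g_u}+5+I-u\big)+r+1,\qquad A_g:=A_{g-1}+\Gamma_g+9.$$
The integers $A_g$ are increasing.

**Growth.** Since $\sum_ur_u(5+I-u)\le64r/9$ and $1\le r\le\beta K^2$,
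$$A_g\le A_{g-1}+6\sum_{u=1}^Ir_uA_{g_u}+33\beta K^2.$$
We show by induction that $A_g\le66\alpha\beta K^2\chi^g$. This holds for $g=0$. Using $\chi^\alpha=16\alpha\beta\ge32$ and $2^{u-1}\ge u$, we get
$$6\sum_ur_u\chi^{-\alpha2^{u-1}}\le\frac{6\beta}{16\alpha\beta-4}\le\frac3{7\alpha},\qquad\frac1\chi\le32^{-1/\alpha}\le1-\frac{31}{32\alpha}.$$
The last inequality follows from convexity of $x\mapsto32^{-x}$ on $[0,1]$. The induction hypothesis now gives
$$\frac{A_g}{66\alpha\beta K^2\chi^g}\le1-\frac{31}{32\alpha}+\frac3{7\alpha}+\frac1{2\alpha}\le1.$$
In particular $2A_K+5\le E$, so all exponents used below are at most $E$.

**Induction on the stages.** We claim that, on $\mathcal B$, for $i=1,2$ and $0\le g\le K$,
$$\sigma_{d-d_0+1}(G_i\Pi_i^{\ell g})>t^{A_g},\qquad\sigma_d(G_i\Pi_i^{\ell g})>t^{2A_g}.\tag{15}$$
For $g=0$, restricting to constant polynomials gives $\sigma_d(G_i)\ge\sigma_d([a_{i1},\dots,a_{iD}])>t$.

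Assume (15) for all stages before $g$. Lemma A.5, with $E_u=2A_{g_u}$, gives
$$\sigma_{D+5d+1}(J_i\Pi_i^{\ell g})>t^{\Gamma_g}.$$
By Lemma A.2, the codimension of $V_{i'}^{\ell g-1}$ in $V_{i'}^{\ell(g-1)}$ is at most
$$(\ell-1)B\le\frac{d-1}3\le d-2d_0+1.$$
Interlacing of singular values gives
$$\sigma_{d_0}(G_{i'}\Pi_{i'}^{\ell g-1})\ge\sigma_{d-d_0+1}(G_{i'}\Pi_{i'}^{\ell(g-1)})>t^{A_{g-1}}.$$
Lemma A.4 with $s=\ell g$ now proves (15) for stage $g$.

**The output.** By (15) with $g=K$, we can make a move as in Step 1 of Lemma A.5 that starts at $\theta^\circ$, preserves $T^k$, and shifts $x^*$ by $t^{2A_K+4}$. Its length is at most $t^2$, so it stays in $\mathcal B$. The output $x^k$ is the same at both endpoints. At one of them, the error therefore exceeds $t^{2A_K+5}\ge t^E$. By stability, the same holds at $\theta^\circ$. Together with Lemma A.3, this proves Theorem 3.3. ∎

## B Proofs of the Remaining Results (Sections 3 and 4)

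### B.1 Proof of Theorem 3.1 and Corollary 3.2

The lower bound on $\rho^*(B)$ is Theorem 2.3. For the upper bound, average (4) over $\theta$ and $\omega$ to get
$$e_k(t)\ge\tfrac12\,t^{\,140\alpha\beta K^2\chi^K}\qquad(t\le t_k).\tag{16}$$
If a method attains order $\rho$, then $c\rho^k\le140\alpha\beta K^2\chi^K$ for all large $k$. Hence, whenever (3) holds,
$$\ln\rho\le\frac{\ln\chi}\ell=\frac{\ln(16\alpha\beta)}{\alpha\ell}.\tag{17}$$

Put $\tau':=D/(\ell B)$. The definition of $\ell$ gives $\tau\le\tau'\le3\tau$, and we have $5d/D\le5/\tau$. Take $\beta=\lceil\ln\tau\rceil$, and let $\alpha$ be the largest integer strictly below $\tau'(1-5/\tau)/(1+2/\beta)$. For large $\tau$, condition (3) holds, and
$$\alpha\ell=\frac DB\big(1-O(1/\ln\tau)\big),\qquad\ln(16\alpha\beta)=\ln\tau+\ln\ln\tau+O(1).$$
Substituting in (17) proves the theorem.

For the corollary, $\ell=1$. Take $\alpha=9$ and $\beta=2$. Then (3) reads $18B<D-5d$, which holds, and (17) gives $\rho\le288^{1/9}<1.9$. ∎

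### B.2 Proof of Theorem 4.1

Choose $\alpha$ and $\beta$ as in the proof of Theorem 3.1, and put $t=\min\{t_0,t_k\}$. We have $\mathcal P(t)\subset\mathcal P(t_0)$, and (4) holds for every $\omega$. So the right side of (16) is also a lower bound for $e_k(t_0)$.

Since $\ln(1/t)\le\mathrm{poly}(k)$, the inequality $e_k(t_0)\le\epsilon$ implies
$$\ln\ln(1/\epsilon)\le k\,\frac{\ln\chi}\ell+O(\ln(k+1)).$$
The estimate of $(\ln\chi)/\ell$ in Section B.1 gives the lower bound.

For LAZY-NEWTON, apply Theorem 2.3 with $M=\lambda=1$ and $\varepsilon_0\le1/2$. After $l$ epochs the error is at most $2^{-(L+1)^l}$. The epoch length computed in that proof gives the upper bound. ∎

### B.3 Proof of Theorem 4.2

We replace the server by a definable one. Fix $k$, take the instances (2) with the parameters of Theorem 3.3, and let $e:=\lceil140\alpha\beta K^2\chi^K\rceil$.

A *position* of length $s$ lists the broadcasts and replies of the first $s$ rounds. A position of length $k$ is *winning* if some point lies within $t^e$ of $x^*(\theta)$ for every $\theta\in\Theta$ consistent with it. A shorter position is winning if there is a broadcast such that every reply leads to a winning position.

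The workers' maps are definable, so the sets of winning positions are definable jointly in $t$. By definable selection in (F1), one definable server strategy wins from every winning position. Together with the given workers, it forms a tame method on the instances (2), with $\omega=t$. The proof of Theorem 3.3 uses no other instances. Hence, for small $t$, this strategy does not achieve error at most $t^e$ on all of $\Theta$, and the empty position is not winning.

If an arbitrary server achieved error at most $t^e$ on all of $\Theta$, backward induction along its strategy would show that the empty position is winning. Thus $e_k(t)\ge t^e$ for all small $t$, and (17) follows as before. ∎
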